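\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{url}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\Ex}{\mathbb{E}}

\title{Minimum Average Stretch into Trees: An
$O(\log\log n/\log\log\log n)$-Approximation and a Matching Conditional
Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\maketitle

\begin{abstract}
Given an $n$-point metric and nonnegative weights on its pairs, the
metric optimum communication spanning tree problem asks for a spanning
tree that minimizes the weighted sum of tree distances.  Up to a constant
factor, this is the problem of minimizing weighted average stretch over
all dominating tree metrics.  The best published ratio known to us is
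$O(\log n)$.  We give a randomized polynomial-time algorithm with ratio
$O(\log\log n/\log\log\log n)$.  The same ratio holds for the optimal
expected distortion of a probabilistic embedding of a given metric into
dominating trees.  For the communication problem we prove a matching
conditional lower bound.  There is a constant $c>0$ such that the ratio
$c\log\log n/\log\log\log n$ would yield a
$(\log\log N)^{O(1)}$-approximation, in randomized quasi-polynomial time,
for Dasgupta's hierarchical clustering objective on $N$-vertex graphs.
The best known ratio for that objective is $O(\sqrt{\log N})$.  Against
trees of caterpillar dimension at most $k$ our ratio is
$O(\log k/\log\log k)$.  For large constant $k$ this order is optimal,
assuming the Small-Set Expansion Hypothesis and
$\mathrm{NP}\not\subseteq\mathrm{BPP}$.
\end{abstract}

\begin{IEEEkeywords}
tree metric, average stretch, optimum communication spanning tree,
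probabilistic embedding, hierarchical clustering, Dasgupta cost, metric
labeling
\end{IEEEkeywords}

\section{Introduction}
\label{sec:introduction}

Sun~\cite{Sun2026} showed that Dasgupta's clustering
objective~\cite{Dasgupta2016} is a minimum average stretch problem.  Its
feasible objects are the ultrametrics that dominate the support metric of
the similarity graph and whose labels are determined by cluster
cardinalities.  Sun compared it with a free benchmark in which the labels
are arbitrary.  The free benchmark still has one constraint: all points
lie at the same distance from the root.  Removing that constraint leaves
all dominating tree metrics.  This can lower the optimum by a factor of
order $\log n$, as it does on a path.

Up to a constant factor, the resulting problem is the metric case of Hu's
optimum communication spanning tree problem~\cite{Hu1974}.  It is the
instance-by-instance form of tree embedding.  Every metric has a random
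dominating tree with expected stretch $O(\log n)$~\cite{FRT2004}, which
gives an $O(\log n)$-approximation.  That argument does not use the
optimum, so it promises nothing more for an input that has a much better
tree.  We ask how nearly such a tree can be found.  The answer turns out
to be tied to the approximability of Dasgupta's objective.

We prove three results.
\begin{enumerate}
\item \emph{A normal form for trees.}
Theorem~\ref{thm:normal-form} replaces any tree of caterpillar dimension
$k$ by a hierarchical labeling over a polynomial set of labels.  The
labels include paths obtained from maximum flows in the graph of weights.
The cost grows by a factor $O(1+\log k/\log K)$, where $K\ge2$ is a
parameter.

\item \emph{An exponentially better ratio.}
Theorem~\ref{thm:main} gives a randomized polynomial-time algorithm whose
expected cost is $O(\log k/\log\log k)$ times that of the best tree of
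caterpillar dimension at most $k$.  Every tree has $k\le1+\log_2n$, so
the approximation ratio is
\begin{equation}
O\left(\frac{\log\log n}{\log\log\log n}\right).
\label{eq:ratio}
\end{equation}
Corollary~\ref{cor:embedding} gives this ratio for optimal probabilistic
tree embeddings.

\item \emph{A matching conditional lower bound.}
By Theorem~\ref{thm:lower}, the order \eqref{eq:ratio} cannot be improved
for the communication problem unless Dasgupta's objective has a
$(\log\log N)^{O(1)}$-approximation in randomized quasi-polynomial time.
The order $\log k/\log\log k$ cannot be improved for large constant $k$,
assuming the Small-Set Expansion Hypothesis and
$\mathrm{NP}\not\subseteq\mathrm{BPP}$.
\end{enumerate}

The two bounds have the same source.  A tree beats an ultrametric by
keeping long paths intact, and a single long path can be recovered from
flows.  Branching is harder to recover, but it matters near each point at
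only $O(\log k)$ dyadic scales.  We group the scales into blocks of
$\log K$.  Cutting between blocks costs a factor $\log k/\log K$, and
recovering the branching inside blocks costs an additive $O(K^2)$.  The
lower bound places one hard gadget in every block.

Throughout, a spanning tree may join any two points.  We do not treat
spanning trees of a prescribed sparse graph.

Sections~\ref{sec:related} and~\ref{sec:preliminaries} cover earlier work
and notation.  Sections~\ref{sec:blocks} and~\ref{sec:plans} describe the
algorithm.  Section~\ref{sec:normal-form} proves the normal form, and
Section~\ref{sec:guarantee} derives the ratio.  Section~\ref{sec:lower}
proves the lower bound and depends only on the preliminaries.

\section{Related Work}
\label{sec:related}

Wu et al.\ gave an approximation scheme for communication trees with
uniform weights~\cite{WuEtAl1999}.  For arbitrary weights, the known
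ratios come from the embeddings of Bartal~\cite{Bartal1996} and of
Fakcharoenphol, Rao, and Talwar~\cite{FRT2004}.  The logarithmic
worst-case bound is tight even for series-parallel
graphs~\cite{GNRS2004}.

Krauthgamer and Roughgarden obtained instance-wise guarantees for metric
decompositions~\cite{KR2011}, building on the labeling relaxation of
Kleinberg and Tardos~\cite{KT2002}.  Munagala, Sankar, and Taylor used
labeling to approximate the best probabilistic embedding into
\emph{ultrametrics} within a constant~\cite{MST2023}.  Chawla et al.\
studied a version with outliers~\cite{CFST2026}.  These are the closest
algorithmic results, and we use their method of labeling scale by scale.
An optimal ultrametric can, however, be worse than an optimal tree by a
factor of order $\log n$.

Dasgupta's objective has an $O(\sqrt{\log N})$-approximation
\cite{CC2017,CohenAddadEtAl2019} through the cut algorithm of Arora, Rao,
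and Vazirani~\cite{ARV2009}.  Under the Small-Set Expansion
Hypothesis~\cite{RS2010} it is NP-hard to approximate within any
constant~\cite{CC2017}.  Sun's results~\cite{Sun2026} concern the ratio
between the values of the cardinality and free optima.

Several ideas in our proofs are borrowed.  Discounting the top of every
path in a path decomposition goes back to
Matou\v{s}ek~\cite{Matousek1999}.  Merge trees are a form of the layering
partitions in~\cite{ChepoiEtAl2012}.  The stopping rules and packing
estimates of Section~\ref{sec:normal-form} follow the pattern of corona
decompositions~\cite{Jones1990,DavidSemmes1993}.  In the lower bound, the
nested cycles resemble diamond graphs~\cite{GNRS2004}, and the rounding
map is a version of the spherical cube
construction~\cite{Raz2011,KORW2008}.  Using heavy edges to make a
solution constant on each fiber follows Manokaran et al.~\cite{MNRS2008}.
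Table~\ref{tab:comparison} compares the guarantees.

\begin{table*}[t]
\caption{Approximability of stretch minimization for three classes of targets.}
\label{tab:comparison}
\centering
\footnotesize
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{@{}p{0.13\textwidth}p{0.29\textwidth}p{0.2\textwidth}p{0.3\textwidth}@{}}
\hline
Work & Optimum taken over & Ratio & Lower bound proved there \\
\hline
\cite{CC2017,CohenAddadEtAl2019}
& Cardinality-labeled ultrametrics
& $O(\sqrt{\log n})$
& Every constant, under Small-Set Expansion \\
\cite{MST2023}
& Distributions of dominating ultrametrics
& $O(1)$
& --- \\
\cite{FRT2004}
& Dominating trees
& $O(\log n)$
& --- \\
This paper
& Dominating trees
& $O(\log\log n/\log\log\log n)$
& The same order, under the assumption on Dasgupta's objective in
Theorem~\ref{thm:lower} \\
\hline
\end{tabular}
\end{table*}

\section{Preliminaries}
\label{sec:preliminaries}

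An instance is a rational metric $(V,d)$ with $|V|=n\ge2$ and a graph
$G=(V,E,w)$ with positive rational weights.  No relation between $d$ and
$G$ is assumed.  A \emph{spanning tree} is any tree $T$ on $V$, with edge
lengths given by $d$.  Write $T(u,v)$ for its distances, put
$T(e):=T(u,v)$ for $e=uv$, and define
\begin{equation}
\cost(T):=\sum_{e\in E}w_eT(e).
\end{equation}
The minimum cost is $\OPT$.  Note that
$\cost(T)\ge\sum_ew_ed(e)$.

The \emph{caterpillar dimension} of $T$ is the least $k$ with the
following property.  The tree can be rooted, and its edges partitioned
into downward paths called \emph{branches}, so that every path from the
root uses edges of at most $k$ branches.  Let $\OPT_k$ be the minimum
cost of a spanning tree of caterpillar dimension at most $k$.  Heavy-path
decomposition gives $\OPT_k=\OPT$ for $k\ge1+\log_2n$.

We use two published tools.

\begin{lemma}[Steiner point removal \cite{Gupta2001,CXKR2006}]
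\label{lem:steiner}
Given an edge-weighted tree $T_0$ whose nodes include $V$, one can
compute in polynomial time a minor $T_1$ of $T_0$ that is a tree on $V$,
with edge lengths such that $T_0\le T_1\le8T_0$ on $V\times V$.
\end{lemma}

If $T_0$ dominates $d$, resetting the edge lengths of $T_1$ to $d$ gives a
spanning tree with distances at most $8T_0$.

\begin{lemma}[Correlated sampling \cite{KT2002}]
\label{lem:sampling}
Given finitely many distributions $p_u$ on a finite set, one can jointly
sample $X_u\sim p_u$ in expected polynomial time so that
$\Pr[X_u\ne X_v]\le\|p_u-p_v\|_1$ for all $u,v$.
\end{lemma}

We also apply this to nonnegative nonzero vectors $p_u$ after normalizing
them.  If $\|p\|_1\le\|p'\|_1$, rescaling $p'$ to have norm $\|p\|_1$
moves it by at most $\|p-p'\|_1$.  Hence
\begin{equation}
\min\{\|p_u\|_1,\|p_v\|_1\}\Pr[X_u\ne X_v]\le2\|p_u-p_v\|_1.
\label{eq:conditional}
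\end{equation}

In the analysis, a rooted tree is a union of line segments.  For
$Y\subseteq T$, the \emph{$Y$-length} of a path is the length of its part
in $Y$.  A \emph{random $t$-grid} on a finite union of segments $Y$ marks
the points of $Y$ whose root path has $Y$-length congruent to $U$ modulo
$t$, where $U$ is uniform in $[0,t)$.  Almost surely the marks are finite
in number and avoid $V$, and every downward segment of $Y$-length at
least $t$ contains a mark.  The expected number of marks on a path is its
$Y$-length divided by $t$.

In Sections~\ref{sec:blocks}--\ref{sec:guarantee}, the least positive
distance is normalized to $1$.  Put $L:=400$ and $h_a(u):=d(a,u)$.  Fix a
power of two $K\ge2$, and let $s_{\max}\ge K$ be the least power of $K$
that is at least $\diam V$.  The \emph{scales} are
$2,4,\ldots,s_{\max}$.  For $r\in\{1,K,K^2,\ldots,s_{\max}/K\}$,
\emph{block $r$} consists of the scales in $(r,Kr]$.  The number of
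scales is polynomial in the input length.  All implicit constants are
absolute.

\section{Block Certificates}
\label{sec:blocks}

An \emph{$r$-certificate} consists of a set $F\subseteq E$ that contains
every edge with $d(e)>r$, and an \emph{anchor} map $a:V\to V$ that is
constant on the components of $G-F$.  The \emph{level} of $u$ is
$\lfloor h_{a(u)}(u)/r\rfloor$.  We require the following.
\begin{itemize}
\item[(C)] If $u$ and $v$ have the same level $j$ and are joined by a
path in $G-F$ with all levels in $[j,j+2LK]$, then $d(u,v)\le2Lr$.
\end{itemize}
Section~\ref{sec:plans} uses (C) to build trees on sets of diameter
$O(Kr)$ with additive error $O(r)$.  Here we show that certificates are
cheap, even when their costs are summed over all blocks.

A sequence of points is \emph{$r$-straight} if
$d(x,y)+d(y,z)\le d(x,z)+3r$ whenever $x,y,z$ occur in that order.

\begin{lemma}[Few straight pieces]
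\label{lem:straight}
Consider a sequence whose consecutive distances sum to $\ell$.  Let $N_r$
be the least number of interior terms at which it can be split into
$r$-straight pieces, where adjacent pieces share the split term.  Then
$\sum_rrN_r\le2\ell$, the sum being over all powers of two.
\end{lemma}

\begin{IEEEproof}
Among subsequences containing both ends, maximize the length minus $r$
times the number of interior terms.  Call the maximum
$\Phi(r)\in[0,\ell]$.  Let $p,p'$ be consecutive in a maximizer, and let
$x,y,z$ lie between them in order.  Inserting these points does not
improve the value, so
\begin{align*}
&d(p,x)+d(x,y)+d(y,z)+d(z,p')\\
&\quad\le d(p,p')+3r\le d(p,x)+d(x,z)+d(z,p')+3r.
\end{align*}
Thus the pieces of a maximizer are $r$-straight, and it has at least
$N_r$ interior terms.  Evaluating it with penalty $r/2$ gives
$\Phi(r/2)-\Phi(r)\ge rN_r/2$.  These inequalities telescope.
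\end{IEEEproof}

\begin{lemma}[Cheap certificates exist]
\label{lem:certificates-exist}
There are $r$-certificates $(F_r^*,a_r^*)$ with
$\sum_rr\,w(F_r^*)\le34\OPT$ that have a stronger property: two points of
level $j$ joined in $G-F_r^*$ through levels at least $j$ are at distance
at most $14r$.
\end{lemma}

\begin{IEEEproof}
Root an optimal tree $T$.  For each block $r$, define ancestors
$\alpha(x)$ from the top down, with $\alpha$ fixing the root.  Let $y$ be
a child of $x$.  If the tree path from $\alpha(x)$ to $y$ is
$r$-straight, put $\alpha(y):=\alpha(x)$.  Otherwise put $\alpha(y):=x$
and call $xy$ an \emph{$r$-break}.  The path from the top of one break to
the bottom of the next is not straight, so any splitting into straight
pieces has a split term strictly inside it.  Hence a downward path has at
most $N_r+1$ breaks.

Call a point $z\in T$ \emph{$r$-near} if its root path enters an
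$r$-break $xy$ with $T(x,z)\le r$.  Let $Y_r$ be the set of $r$-near
points that are $r'$-near for at most $16$ blocks $r'\le r$.  Every point
lies in at most $16$ of the sets $Y_r$.

Let $H$ be a downward segment of length $r$ that starts along an
$r$-break, so that all of $H$ except its top is $r$-near.  For $r'\le r$,
the $r'$-near points of $H$ have measure at most $r'(N_{r'}+3)$, where
$N_{r'}$ refers to the vertices on $H$.  The two additional terms cover
breaks above $H$ and a last partial edge.  By Lemma~\ref{lem:straight},
these measures sum to at most $8r$.  Markov's inequality shows that $H$
has $Y_r$-length at least $r/2$.

Put a random $(r/2)$-grid on $Y_r$.  Let $F_r^*$ consist of the edges $e$
with $T(e)>r$ and those whose tree path contains a mark.  Then
$\Ex\sum_rr\,w(F_r^*)\le(2+32)\cost(T)$.  Fix an outcome that meets this
bound.

Consider a component $C$ of $T$ minus the marks.  If its top lies inside
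an edge with lower end $y$, give its vertices the anchor $a:=\alpha(y)$.
The root component has the root as its anchor.  Put $h:=h_a$.  For a
vertex $u\in C$, let $u^\circ$ be the top of the first break between the
highest vertex of $C$ and $u$, or $u$ itself if there is none.  The path
from $a$ to $u^\circ$ is $r$-straight.  Also $T(u^\circ,u)<r$, since $C$
has no mark.  Therefore every vertex $z\in C$ above $u$ satisfies
\begin{equation}
d(z,u)\le h(u)-h(z)+5r.
\label{eq:monotone}
\end{equation}

Suppose that $u,v\in C$ have level $j$ and are joined in $G-F_r^*$
through levels at least $j$.  Their lowest common ancestor $z$ lies on
the tree path of some edge of the joining path.  That tree path has
length at most $r$, so $h(z)\ge(j-1)r$.  By \eqref{eq:monotone}, both $u$
and $v$ are within $7r$ of $z$.
\end{IEEEproof}

\begin{lemma}[Computing certificates]
\label{lem:certificates}
In randomized polynomial time one can compute $r$-certificates
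$(F_r,a_r)$ with $\Ex\sum_rr\,w(F_r)=O(K)\OPT$.
\end{lemma}

\begin{IEEEproof}
Fix $r$ and put $l_a(u):=\lfloor h_a(u)/r\rfloor$.  Call $(a,j)$
\emph{relevant} to $u$ if $j\le l_a(u)\le j+2LK$.  A linear program has,
for each $u$, a distribution $x_u$ on anchors.  For each relevant $(a,j)$
it has a nonnegative vector $y_u^{a,j}$ on $V$ of total mass $x_u(a)$.
When $j=l_a(u)$, this vector must be supported within distance $Lr$ of
$u$.  The objective is
\begin{equation*}
\sum_{uv\in E}w_{uv}\Bigl(\|x_u-x_v\|_1+
\sum_{a,j}\|y_u^{a,j}-y_v^{a,j}\|_1\Bigr),
\end{equation*}
where the inner sum is over pairs relevant to both ends.

Lemma~\ref{lem:certificates-exist} gives an integral solution.  Use the
anchors $a_r^*$.  For each $j$, consider the components of $G-F_r^*$
restricted to levels at least $j$.  All vertices of such a component
select the same level-$j$ vertex of it, or the same arbitrary point if it
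has none.  Only edges of $F_r^*$ contribute, so the value is
$O(K)w(F_r^*)$.

Round an optimal solution with Lemma~\ref{lem:sampling}.  First sample
the anchors.  Then, independently for each $(a,j)$, sample a point for
every $u$ with anchor $a$ to which $(a,j)$ is relevant.  Let $F_r$ consist
of the edges with $d(e)>r$ and those whose ends disagree on the anchor or
on a pair relevant to both.  The ends of $uv$ both have anchor $a$ with
probability at most $\min\{x_u(a),x_v(a)\}$.  So \eqref{eq:conditional}
bounds the expected weight of disagreeing edges by twice the optimal
value.  The edges with $d(e)>r$ belong to $F_r^*$.

Along a path as in (C), all vertices have one anchor $a$ and select one
point for $(a,j)$.  That point is within $Lr$ of both ends.
\end{IEEEproof}

\section{From Plans to Trees}
\label{sec:plans}

Let $\mathcal H:=\{\pm h_a:a\in V\}$.  For each $h\in\mathcal H$,
consider every pair of disjoint nonempty sets $A=\{h\le z\}$ and
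$B=\{h\ge z'\}$.  Compute a maximum $A$--$B$ flow in $G$ with capacities
$w$.  Decompose it into at most $|E|$ simple paths, each directed from
$A$ to $B$ with no internal vertex in $A\cup B$.  For each such path $Q$,
call $(h,Q)$ a \emph{thread}.  There are $O(n^5)$ threads.

Let $Q(z)$ be the first vertex of $Q$ with $h\ge z$.  The thread
\emph{covers $u$ at scale $s$} if $Q(z)$ exists and $d(u,Q(z))\le Ls$ for
every $z$ with $|z-h(u)|\le s$.  If it covers both $u$ and $v$ at scale
$s$, then taking $z=h(u)$ gives
\begin{equation}
|h(u)-h(v)|\le s\quad\Longrightarrow\quad d(u,v)\le2Ls.
\label{eq:cover}
\end{equation}

A \emph{plan} gives each point $u$, at each scale $s$, a label consisting
of a mode and a center.
\begin{itemize}
\item The \emph{mode} is either a thread that covers $u$ at scale $s$, or
the symbol $\square_r$ of the block $r$ containing $s$.
\item The \emph{center} is either a point within distance $Ls$ of $u$, or
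the symbol $*$.  The latter is allowed only if $s<s_{\max}$ and $u$ has
the same mode at scales $s$ and $2s$.
\end{itemize}
Let $\sigma(e)$ be the largest scale at which the ends of $e$ have
different labels, or $1$ if there is none.  The \emph{cost} of the plan
is $\sum_ew_e\sigma(e)$.

\begin{lemma}[Optimizing over plans]
\label{lem:plans}
In randomized polynomial time one can compute a plan whose expected cost
is at most $9$ times the minimum.
\end{lemma}

\begin{IEEEproof}
The legal label sequences of $u$ are the paths through a layered network
with one layer per scale, starting at a common source above $s_{\max}$.
Let $x_u$ be a unit flow in this network, and let $x_u^s$ be its vector
of values on the transitions into layer $s$.  Minimize
\begin{equation*}
\sum_{uv\in E}w_{uv}\sum_ss\,\|x_u^s-x_v^s\|_1.
\end{equation*}
A plan gives a solution in which $e$ contributes at most
$w_e\sum_{s\le\sigma(e)}2s\le4w_e\sigma(e)$.

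Round from the top down.  For each label at scale $2s$, use fresh
randomness and Lemma~\ref{lem:sampling} to sample the next labels of the
points that hold it.  This preserves the marginals $x_u$.  Summing
\eqref{eq:conditional} over the labels at scale $2s$ gives
$\Pr[\sigma(uv)=s]\le2\|x_u^s-x_v^s\|_1$.  Edges with $\sigma=1$ add at
most $w(E)$, which is at most the cost of any plan.
\end{IEEEproof}

\begin{lemma}[Realizing a plan]
\label{lem:realization}
Given a plan and certificates $(F_r,a_r)$, put
$\bar\sigma(e):=\max(\{\sigma(e)\}\cup\{Kr:e\in F_r\})$.  One can compute
in polynomial time a spanning tree $T$ with
$T(e)=O(d(e)+\bar\sigma(e))$ for every $e\in E$.
\end{lemma}

\begin{IEEEproof}
For $s\in\{1,2,4,\ldots,s_{\max}\}$, let $G_s$ consist of the edges with
$\bar\sigma(e)<s$.  Its components are the \emph{clusters} of scale $s$.
They form a hierarchy with singletons at $s=1$.  The points of a cluster
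have the same labels at its scale and above.  A cluster is \emph{fresh}
if $s=1$ or its center is not $*$.  A fresh cluster of scale $s$ has
diameter at most $2Ls$.

\emph{Construction.}
Give each fresh cluster $C$ of scale $s\ge2$ a function $h$.  In thread
mode it is the function of the thread.  In mode $\square_r$ it is $h_a$,
where $a$ is the value of $a_r$ on $C$.  This value is well defined
because $G_s$ avoids $F_r$.  For $u,v\in C$ put
\begin{equation*}
Z_C(u,v):=h(u)+h(v)-2\max_\pi\min_{x\in\pi}h(x),
\end{equation*}
where $\pi$ ranges over $u$--$v$ paths in $G_s[C]$.  This is the distance
in the \emph{merge tree} of $C$, whose nodes are the components of the
superlevel sets of $h$.  The merge tree has diameter at most $4Ls$, and
$Z_C(u,v)\ge|h(u)-h(v)|$.  A singleton has a one-node merge tree.

Let $C'$ be a fresh cluster of scale $s'$ whose nearest fresh proper
ancestor is $C$.  Choose $u'\in C'$ and join its positions in the two
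merge trees by an edge of length $s'$.  Join the merge trees of scale
$s_{\max}$ to a new root by edges of length $s_{\max}$.  Identify each
point with its cluster of scale $1$, and call the resulting tree $T_0$.
A geometric sum shows that every point of $C'$ is within $(8L+2)s'$ of
the node to which $C'$ is attached.  Since $C'$ is connected, it also has
$Z_C$-diameter at most $4Ls'$.

If $u,v$ have no common cluster, then $T_0(u,v)=\Theta(s_{\max})$.  This
gives both of the bounds below.  Otherwise let $C$ be their lowest common
fresh cluster, of scale $s_C$.  Let $s_u$ and $s_v$ be the scales of the
next fresh clusters containing $u$ and $v$.  The preceding estimates give
\begin{equation}
T_0(u,v)=\Theta\bigl(s_u+s_v+Z_C(u,v)\bigr).
\label{eq:tree-distance}
\end{equation}

\emph{Upper bound.}
Let $e=uv\in E$.  Then $s_u,s_v\le\bar\sigma(e)$.  If
$\bar\sigma(e)\ge s_C$, then $Z_C(u,v)\le4L\bar\sigma(e)$.  Otherwise $e$
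is an edge of $G_{s_C}[C]$, and $Z_C(u,v)=|h(u)-h(v)|\le d(e)$.

\emph{Domination.}
We claim that $d(u,v)=O(T_0(u,v))$ for all pairs.  Suppose that $C$ has
thread mode.  Let $s$ be the least power of two that is at least
$\max\{2s_u,2s_v,Z_C(u,v)\}$.  If $s\ge s_C$, then $d(u,v)\le2Ls$ by the
diameter bound.  Otherwise both points still have the mode of $C$ at
scale $s$, and \eqref{eq:cover} gives the same inequality.

Suppose that $C$ has mode $\square_r$.  This mode ends with its block, so
$s_u,s_v\ge r$.  Take a path attaining $Z_C(u,v)$, and let $z$ minimize
$h$ on it.  Levels change by at most one along an edge and by at most
$2LK$ within $C$.  Walk from $u$ to $z$.  By (C), the first vertex of
level $j$ is within $2Lr$ of the vertex just before the first visit to
level $j-1$.  At the lowest level it is within $2Lr$ of $z$.  Hence
$d(u,z)\le(2L+1)(h(u)-h(z)+2r)$.  The same holds for $v$, and
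\eqref{eq:tree-distance} proves the claim.

A constant multiple of $T_0$ therefore dominates $d$.  Apply
Lemma~\ref{lem:steiner}.
\end{IEEEproof}

\section{A Normal Form for Trees}
\label{sec:normal-form}

\begin{theorem}[Normal form]
\label{thm:normal-form}
If a spanning tree $T$ has caterpillar dimension at most $k$, then some
plan has cost $O(1+\log k/\log K)\cost(T)$.
\end{theorem}

Fix $T$ with its root and branches.  We construct nested sets of edges
and label the components that remain when they are deleted.  As
in~\cite{Sun2026}, passing to connected clusters costs nothing on the
edges of $G$.  This section is used only in the analysis.

\subsection{Tubes around branches}

\begin{lemma}[Tubes]
\label{lem:tubes}
There are edge sets $E_s\supseteq E_{2s}$ with
\begin{equation}
\sum_ss\,w(E_s)=O(1+\log k/\log K)\cost(T),
\label{eq:tube-cost}
\end{equation}
and, at each scale, pairwise disjoint \emph{tubes} $V_s(P)\subseteq V$
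indexed by the branches, with the following properties.
\begin{enumerate}
\item The set $E_s$ contains every edge with $T(e)>s$.  Every point of
$V_s(P)$ is within tree distance $2s$ of $P$.
\item Every component $C$ of $G-E_s$ lies in one tube of scale $s$ or
avoids them all.
\item Suppose that $s<s_{\max}$ and $\diam C>8s$.  Then either
$C\subseteq V_s(P)\cap V_{2s}(P)$ for some $P$, or $s$ and $2s$ lie in
one block and $C$ avoids the tubes of both scales.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Assign each nonroot vertex to the branch of its parent edge.  For
$x\in T$, let $y(x)$ be its distance from the top of its branch.  Fix a
block $r$ and put $S:=Kr$.  Choose $\eta\in[1,2]$ and $\zeta\in[1/2,1]$
uniformly and independently.  The \emph{core} is $\{y\ge\eta S\}$.  Put
$Y:=\{r/k\le y\le2KS\}$.  A downward segment that avoids the core has
length at most $r$ outside $Y$, because it uses at most $k$ branches.

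If the root path of $x$ meets the core, let $\pi(x)$ be its lowest core
point, and let $\psi(x)$ be the $Y$-length of the path from $\pi(x)$ to
$x$.  For $s$ in the block, let $V_s(P)$ be the set of vertices in
\begin{equation}
\{x:\pi(x)\text{ belongs to }P,\ \psi(x)<\zeta s\}.
\label{eq:tube}
\end{equation}
Such a point is within $s+r\le2s$ of $P$.

Place marks of scale $S$ at the points with $y=\eta S$ and on a random
$S$-grid on $Y$.  For each $s$ in the block, place marks of scale $s$ at
the points with $\psi=\zeta s$.  Do this for all blocks.  Let $E_s$
consist of the edges with $T(e)>s$ and those whose tree path contains a
mark of scale at least $s$.  The boundary of \eqref{eq:tube} consists of
such marks, which proves 1) and 2).

Weight each mark by its scale.  In one block, each of the first two kinds
has expected weight at most $1$ per unit of $Y$-length.  The third kind
has expected weight at most $2$ in total, because its marks of scale $s$
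lie in $\{s/2<\psi\le s\}$.  A point lies in the set $Y$ of block $r$
only if $y/(2K^2)\le r\le ky$.  This holds for at most $3+\log_K(2k)$
blocks.  A geometric sum over scales gives \eqref{eq:tube-cost} in
expectation, and hence for some outcome.

For 3), let $\widetilde C\supseteq C$ be the component of $T$ minus the
marks of scale at least $s$.  Suppose first that $C$ avoids the tubes of
scale $s$.  Then $\widetilde C$ avoids the core.  If $s=S$, the grid
bounds its diameter by $2(S+r)\le4s$.  If $s<S$ and $C$ lies in a tube of
scale $2s$, then $\zeta s<\psi<2\zeta s$ on $\widetilde C$, and its
diameter is again at most $4s$.  This leaves only the second alternative
in 3).

Suppose next that $C\subseteq V_s(P)$.  If $s<S$, then
$V_s(P)\subseteq V_{2s}(P)$.  Let $s=S$.  If $y(\pi(u))\le2KS$ for all
$u\in C$, the grid confines these projections to a segment of length $S$,
and $\diam C\le5S$.  So some $u\in C$ has $y(\pi(u))>2KS$.  In block $Kr$
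this vertex has the same projection, and its value of $\psi$ is no larger,
hence below $S$.  Thus $u\in V_{2s}(P)$, and $C\subseteq V_{2s}(P)$
by 2).
\end{IEEEproof}

\subsection{Cells on a branch}

Extend the functions in $\mathcal H$ linearly along the edges of $T$, and
put $d(x,x'):=\max_{h\in\mathcal H}(h(x')-h(x))$.  This pseudometric
extends $d$ and is at most the tree distance.  The \emph{radius} of a
downward segment is the largest $d$-distance from its top to one of its
points.

A \emph{cell} of scale $s$ is a segment $J$ of a branch with radius in
$[s,2s)$.  It carries a function $h\in\mathcal H$ whose maximum on $J$
exceeds its value at the top by at least $s$.  We write $s(J)=s$.  The
tree length $|J|$ is at least $s$.

A branch is a single \emph{new} cell at the largest scale not exceeding
its radius, and has no cells at larger scales.  Split a cell of scale
$2s$ into two \emph{halves} at the first point where $h$ has increased by
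$s$.  On each half $h$ rises by at least $s$.  We say that the halves
have scale $s$, also when $s=1$.  For $s\ge2$, a half of radius less than
$2s$ is a cell and \emph{inherits} $h$.  Any other half is chopped: while
the remaining segment has radius at least $2s$, cut off its shortest
initial segment of radius $s$.  The last remainder has radius in
$[s,2s)$.  This produces at least two new cells, each with a function
that attains its radius.

A \emph{family} is a new cell together with all cells that descend from
it by inheritance alone.  By induction, the values of $h$ at the tops of
adjacent cells of scale $s$ in one family differ by exactly $s$.  Put
$R:=21$.  A cell is \emph{smooth} if it has $R$ cells of its scale on
each side and all of them belong to its family.  Otherwise it is
\emph{rough}.  In particular, new cells are rough.

Let $\lambda(x)$ be the total weight of the edges of $G$ whose tree path
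contains $x$, so that $\int_T\lambda=\cost(T)$.  For a segment $J$, let
$\lambda(J)$ be the minimum of $\lambda$ on its interior.

\begin{lemma}[Packing of rough cells]
\label{lem:rough}
$\sum_{J\text{ rough}}s(J)\lambda(J)=O(\cost(T))$.
\end{lemma}

\begin{IEEEproof}
Fix a cell $J_0$ of scale $s_0$.  Let $n_s$ count its cells of scale $s$,
and let $m_s$ count the new ones.  For $s<s_0$ we have
$n_s\ge2n_{2s}+m_s/2$.  Since $sn_s\le|J_0|$, telescoping gives
$\sum_{s<s_0}sm_s\le2|J_0|$.

A rough cell of scale $s$ in $J_0$ is among the $R$ cells on either side
of an endpoint of $J_0$, or of a new cell in $J_0$ of scale at least $s$.
The two endpoints of a cell of scale $s'$ thus account for rough cells of
total scale at most $4R\sum_{s\le s'}s\le8Rs'$.  The rough cells in $J_0$
therefore have total scale at most $24R|J_0|$.

For $t\ge0$, the cells with $\lambda(J)>t$ are closed under taking
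descendants.  The maximal ones have disjoint interiors inside
$\{\lambda>t\}$.  Hence the rough cells with $\lambda(J)>t$ have total
scale at most $24R\,|\{\lambda>t\}|$.  Integrate over $t$.
\end{IEEEproof}

\subsection{Flows across smooth cells}

Assign each $u\in V_s(P)$ to the cell of scale $s$ that contains the
point of $P$ nearest to $u$.  A common endpoint belongs to the lower
cell.  An edge of $G-E_s$ in the tube joins equal or adjacent cells,
since cells have length at least $s$.

Let $J$ be smooth, with function $h$ and with value $z$ at its top.
Number the surrounding cells $J_{-R},\ldots,J_R$.  Their vertices form
the \emph{zone} $U(J)$.  A vertex $u$ assigned to $J_j$ satisfies
\begin{equation}
|h(u)-z-js|<4s.
\label{eq:position}
\end{equation}
Consider the flow of Section~\ref{sec:plans} from $A=\{h\le z-12s\}$ to
$B=\{h\ge z+12s\}$, or the zero flow if one of these sets is empty.  A
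path of this flow is \emph{clean} if it lies in $(G-E_s)[U(J)]$.  Let
$f(J)$ be the total value of the clean paths.  By \eqref{eq:position},
each clean path starts above $J$ and ends below it, so
\begin{equation}
f(J)\le\lambda(J).
\label{eq:flow-load}
\end{equation}
Let $b(J)$ be the weight of the edges of $E_s$ with an end in $U(J)$.

A \emph{fence} for a cell $J$ is an edge set that meets every path of
$(G-E_s)[V_s(P)]$ from the $R$th cell above $J$ to the $R$th cell below
it.  Every cell has a fence of weight $\lambda(J)$, namely the edges whose
tree path contains a least loaded interior point.

\begin{lemma}[Fences]
\label{lem:fence}
A smooth cell $J$ has a fence of weight at most $f(J)+b(J)$.
\end{lemma}

\begin{IEEEproof}
By \eqref{eq:position}, the vertices of $J_{-R}$ lie in $A$ and those of
$J_R$ lie in $B$.  Put $U^\circ:=U(J)\setminus(A\cup B)$.  An edge of
$G-E_s$ with one end in $U^\circ$ has its other end in $U(J)$.  So a flow
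path that visits $U^\circ$ is clean or uses an edge counted by $b(J)$.
Such paths have total value at most $f(J)+b(J)$.

Replace them by a maximum $A$--$B$ flow in $(G-E_s)[U(J)]$, decomposed
into paths with no internal vertex in $A\cup B$.  No edge of $G-E_s$
joins $A$ to $B$.  Hence every edge of a new path has an end in $U^\circ$,
and the combined flow is feasible.  The original flow was maximum, so the
new paths have value at most $f(J)+b(J)$.  A corresponding minimum cut is
a fence.
\end{IEEEproof}

A path $Q$ in $G$ \emph{follows} $J$ if it starts in $A$, ends in $B$,
and has the following property.  Every edge of $Q$ whose range of
$h$-values meets the window $(z-12s,z+12s)$ lies in $(G-E_s)[U(J)]$.
Clean paths follow $J$.

\begin{lemma}[Following a cell]
\label{lem:follow}
Let $(h,Q)$ be a thread, and let $J$ be a smooth cell of scale $s$ with
function $h$.
\begin{enumerate}
\item If $Q$ follows $J$, then $(h,Q)$ covers every vertex of $J$ at
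scale $s$.
\item Suppose that the parent $\widehat J$ of $J$ is smooth, that $Q$
follows $\widehat J$, and that $Q$ uses no edge of $E_s$ with an end in
$U(\widehat J)$.  Then $Q$ follows $J$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
1) If $u$ is assigned to $J$ and $|z'-h(u)|\le s$, then $z'$ lies in the
window.  Thus $Q(z')$ exists and lies in $U(J)$.  Its distance from $u$
is at most $4s+4(R+1)s\le Ls$.

2) Let $\widehat z$ be the value at the top of $\widehat J$, so that
$|z-\widehat z|\le s$.  Every edge of $Q$ meeting
$(\widehat z-24s,\widehat z+24s)$ has its ends in $U(\widehat J)$.  It
therefore avoids $E_s$ and changes $h$ by at most $s$.

Let $e$ be an edge of $Q$ meeting the window of $J$.  Its ends satisfy
$|h-z|<13s$.  Continue along $Q$ from $e$ until $h$ has changed by more
than $8s$.  This happens while $Q$ is still in the window of
$\widehat J$.  So the component of $G-E_s$ containing $e$ has diameter
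greater than $8s$ and meets $V_{2s}(P)$.  By Lemma~\ref{lem:tubes}, it
lies in $V_s(P)$.

The ends of $e$ satisfy $|h-\widehat z|<14s$.  By \eqref{eq:position} at
scale $2s$, they are assigned to cells $\widehat J_j$ with $|j|\le10$.
These cells are covered by $J_{-21},\ldots,J_{21}$, so both ends lie in
$U(J)$.
\end{IEEEproof}

\subsection{Choosing the threads}

We give each smooth cell an \emph{owner}, working from large scales to
small ones.  A smooth cell $I$ without an owner becomes its own owner.
If $f(I)>0$, it selects a clean path $Q_I$ as specified below.  Ownership
passes from an owned cell to each of its halves $H$, unless $H$ is a
\emph{stop}.  Let $b'(H)$ be the weight of the edges of $E_{s(H)}$ with an
end in the zone of the parent of $H$.  The type of a stop is the first of
the following rules that applies.
\begin{itemize}
\item[(a)] $H$ is not a smooth cell.
\item[(b)] $f(H)>4f(I)$.
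\item[(c)] $\sum b'(H')\ge f(I)/4$, where $H'$ ranges over $H$ and its
ancestors strictly below $I$.
\item[(d)] $Q_I$ uses an edge counted by $b'(H)$.
\end{itemize}
The scales of the stops of $I$ sum to $s(I)$.  If $f(I)=0$, both halves
stop by (a)--(c), and $I$ owns only itself.  Otherwise
Lemma~\ref{lem:follow} shows that $Q_I$ follows every cell owned by $I$.

To select $Q_I$, draw a clean path with probability proportional to its
flow.  It uses a given edge $e$ with probability at most $w_e/f(I)$.
Along any fixed descent from $I$, rule (c) ensures that (d) ends the
descent with probability at most $1/4$.  A uniformly random descent ends
at a stop $H$ with probability $s(H)/s(I)$.  So we may fix $Q_I$ such
that the stops of type (d) have total scale at most $s(I)/4$.

\begin{lemma}[Total cost of the owners]
\label{lem:owners}
Put $\Lambda:=\cost(T)+\sum_ss\,w(E_s)$.  Then
$\Sigma:=\sum_{I\text{ owner}}s(I)f(I)=O(\Lambda)$.
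\end{lemma}

\begin{IEEEproof}
We have $\Sigma=\sum_I\sum_Hs(H)f(I)$, where $H$ ranges over the stops of
$I$.  A half is a stop of at most one owner.

Type (d) contributes at most $\Sigma/4$ by the choice of $Q_I$.  A stop
of type (b) becomes an owner and has $s(H)f(I)\le s(H)f(H)/4$.  So type
(b) also contributes at most $\Sigma/4$.

For type (c), use $f(I)\le4\sum b'(H')$.  The stops of $I$ inside a given
$H'$ have total scale at most $s(H')$, and $H'$ is charged only by the
owner of its parent.  This type thus contributes at most
$4\sum_{H'}s(H')b'(H')$.  A vertex lies in at most $2R+1$ zones of each
scale, so the last sum is $O(\sum_ss\,w(E_s))$.

For type (a), \eqref{eq:flow-load} gives $f(I)\le\lambda(I)\le\lambda(H)$.
If $s(H)\ge2$, then $H$ contains a rough cell of the same scale, and
Lemma~\ref{lem:rough} bounds these terms.  The halves of scale $1$ have
disjoint interiors and length at least $1$, so they contribute at most
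$\int_T\lambda$.  Altogether $\Sigma\le\Sigma/2+O(\Lambda)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:normal-form}]
Call a cell \emph{interior} if it and its $R$ neighbors on each side are
smooth and have one owner.  Choose a fence for every other cell.  Let
$E_s'$ be the union of $E_s$ and all chosen fences of scale at least $s$.
We first show that
\begin{equation}
\sum_ss\,w(E_s')=O(\Lambda).
\label{eq:fence-cost}
\end{equation}
By a geometric sum, it suffices to charge each fence at its own scale.
Lemma~\ref{lem:rough} pays for rough cells.  A smooth cell $J$ owned by
$I$ has a fence of weight at most $4f(I)+b(J)$.  The terms $s(J)b(J)$ sum
to $O(\Lambda)$, because zones have bounded overlap.  If $J$ is not
interior, it is within $R$ cells of an endpoint of $I$ or of a stop of
$I$ of scale at least $s(J)$.  As in Lemma~\ref{lem:rough}, such cells
have total scale at most $16R\,s(I)$.  Lemma~\ref{lem:owners} now gives
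\eqref{eq:fence-cost}.

A component of $G-E_s'$ in a tube meets consecutive cells.  Call it
\emph{long} if it meets at least $2R+1$ cells, and \emph{short}
otherwise.  A short component has diameter at most $8Rs+4s=172s$.  This
also holds if the branch has no cells of scale $s$.

In a long component, a cell with $R$ cells of the component on each side
has no chosen fence, so it is interior.  Hence all cells of the component
have one owner $I$, of scale greater than $s$.  Their parents are owned
by $I$ as well.  By Lemma~\ref{lem:follow}, the thread of $I$ covers the
whole component at scale $s$.

Label each component $C$ of $G-E_s'$ as follows.
\begin{itemize}
\item If $C$ is long, its mode is the thread of its owner.  Its center is
$*$ if the component of $G-E_{2s}'$ containing it is long in a tube of
the same branch.
\item Otherwise its mode is the block symbol.  Its center is $*$ if $s$
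and $2s$ lie in one block and $C$ avoids the tubes of both scales.
\item In all remaining cases the center is a point of $C$.
\end{itemize}
Whenever $*$ is used, the mode agrees with the mode at scale $2s$.
Suppose that a point is used.  By Lemma~\ref{lem:tubes}, either
$s=s_{\max}$, or $\diam C\le8s$, or $C$ is short, or the component of
scale $2s$ containing $C$ is short.  In every case
$\diam C\le344s\le Ls$.  The labels therefore form a plan.

The ends of an edge outside $E_s'$ have equal labels at scale $s$.  So
the plan costs at most $w(E)+\sum_ss\,w(E_s')$.  Now apply
\eqref{eq:fence-cost} and \eqref{eq:tube-cost}.
\end{IEEEproof}

\section{The Approximation Guarantee}
\label{sec:guarantee}

\begin{theorem}[Approximation]
\label{thm:main}
A randomized polynomial-time algorithm computes a spanning tree $T$ such
that, for every $k\ge16$,
\begin{equation}
\Ex\cost(T)=O\left(\frac{\log k}{\log\log k}\right)\OPT_k.
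\end{equation}
In particular, its approximation ratio is
$O(\log\log n/\log\log\log n)$.
\end{theorem}

\begin{IEEEproof}
For each power of two $K\in[2,n]$, compute certificates by
Lemma~\ref{lem:certificates}, a plan by Lemma~\ref{lem:plans}, and a tree
by Lemma~\ref{lem:realization}.  Return the cheapest tree.  We have
\begin{equation*}
\sum_ew_e\bar\sigma(e)\le\sum_ew_e\sigma(e)+K\sum_rr\,w(F_r).
\end{equation*}
By Theorem~\ref{thm:normal-form}, the tree built for $K$ has expected
cost
\begin{equation}
O\left(K^2+\frac{\log k}{\log K}\right)\OPT_k.
\end{equation}
We may assume that $k\le\max\{16,1+\log_2n\}$.  Take
$K=\Theta((\log k)^{1/3})$.
\end{IEEEproof}

\begin{corollary}[Nearly optimal probabilistic embeddings]
\label{cor:embedding}
Suppose that $(V,d)$ has a random dominating tree metric with expected
stretch at most $\alpha$ on every pair.  In randomized polynomial time,
with high probability and without knowing $\alpha$, one can compute a
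distribution of spanning trees with expected stretch
$O(\alpha\log\log n/\log\log\log n)$ on every pair.
\end{corollary}

\begin{IEEEproof}
We use the standard passage from average stretch to expected
stretch~\cite{CCGGP1998}.  Let $\varrho$ be the ratio in
Theorem~\ref{thm:main}, and put $A:=16\varrho\alpha$.  Given a
distribution $p$ on pairs, let $p'$ be its average with the uniform
distribution, and put $w_{uv}:=p'_{uv}/d(u,v)$.  By averaging and
Lemma~\ref{lem:steiner}, $\OPT\le8\alpha$.  Repeating the algorithm gives
a tree of cost at most $A$ with high probability.  Its $p$-average
stretch is at most $2A$, and its maximum stretch is at most $n^2A$.

With this oracle, the multiplicative weights method~\cite{AHK2012}
produces $O(n^2\log n)$ trees whose mean stretch is $O(A)$ on every pair.
A minimum spanning tree shows that we may assume $\alpha\le n$.  Try each
power of two up to $2n$ as the value of $\alpha$, and keep the best
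distribution.
\end{IEEEproof}

\section{A Matching Conditional Lower Bound}
\label{sec:lower}

Let $M\ge4$ be a power of two, and put
\begin{gather*}
p:=2\log_2M,\qquad\kappa:=2\cdot64^p=2M^{12},\\
q:=2\cdot16^p=2M^8,\qquad D:=4\kappa^M.
\end{gather*}
Thus $M=\Theta(\log D/\log\log D)$.  Let $\Gamma$ be a graph with $N\ge2$
vertices and edge weights $c$, and let $\beta>0$.  We build an instance
that has a tree of cost $O(D)$ if $\Gamma$ has a balanced cut of weight
$\beta$.  Any tree of cost much less than $MD$ will reveal a sparse cut.

The instance consists of long paths that repeatedly choose one side of a
cycle.  A cheap tree must round these choices consistently for nearby
paths, without seeing their later choices.  A balanced cut supplies a
hidden shift that makes this possible.

\subsection{The instance}

For $m\in\{1,\ldots,M\}$, divide the time interval $[0,D]$ into
\emph{stages} of length $4\kappa^{m-1}$.  Group them into consecutive
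\emph{gadgets} of $\kappa$ stages each.  These stages and gadgets have
\emph{order} $m$.  The notation $J\subseteq I$ is used only for stages of
the same order as $I$.  The lengths of all gadgets sum to $MD$.

Each stage $J$ has a parameter $\theta_J\in\mathbb Z_q$ and a cyclic word
$\omega_J\in V(\Gamma)^{\mathbb Z_q}$.  For a gadget $I$, write $\theta_I$
and $\omega_I$ for the tuples over its stages.  The \emph{sign} of a
residue is $+1$ on $\{0,\ldots,q/2-1\}$ and $-1$ elsewhere.  The points of
the instance are
\begin{equation*}
x_t(\theta,\omega):=
\bigl(t,\ (\theta_J)_{J\text{ starts before }t},\ \omega\bigr),
\quad t\in\{0,\ldots,D\}.
\end{equation*}
The \emph{location} of this point is $(t,y_1,\ldots,y_M)$.  Here $y_m$ is
the distance from $t$ to the nearer end of the order-$m$ stage $J$
containing $t$, multiplied by the sign of $\theta_J$.

Below, $\theta$ and $\omega$ are uniform.  To add a random pair with
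weight $W$ means to give each outcome $W$ times its probability.
\begin{itemize}
\item \emph{Time edges.}  For each $t\ge1$, add the pair
$x_{t-1}(\theta,\omega),x_t(\theta,\omega)$ with weight $1$.

\item \emph{Shift edges.}  For each gadget $I$, let $t$ be its end and let
$v\in\{\pm1\}^\kappa$ be uniform.  For every $J\subseteq I$, add $v_J$ to
$\theta_J$ and rotate $\omega_J$ forward by $v_J$.  Call the result
$(\theta',\omega')$.  Add the pair
$x_t(\theta,\omega),x_t(\theta',\omega')$ with weight $1$.

\item \emph{Mixing edges.}  Take a gadget $I$, the end $t$ of one of its
stages, one of the $\kappa q$ letters of $\omega_I$, and an edge $ab$ of
$\Gamma$.  Setting that letter of $x_t(\theta,\omega)$ to $a$ and to $b$
gives a pair.  Add it with weight $c(ab)/(\beta M\kappa^2q)$.
\end{itemize}
Let $\varepsilon$ be the reciprocal of the total weight.  The distance
between distinct points is $\varepsilon$ plus the $\ell_\infty$ distance
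between their locations.  The number $n$ of points satisfies
$N\le n\le N^{O(D^2)}$.  The instance is built in time polynomial in $n$
and the input length.

\subsection{A balanced cut gives a cheap tree}

\begin{lemma}[Stable rounding]
\label{lem:rounding}
There is a map $\Psi:\mathbb Z_q^\kappa\to\mathbb Z_q^\kappa$ that moves
each coordinate by at most $q/M$ and satisfies
$\Pr[\Psi(z+v)\ne\Psi(z)]\le3/M$ for uniform $z$ and uniform
$v\in\{\pm1\}^\kappa$.
\end{lemma}

\begin{IEEEproof}
Put $W:=q/M$.  Let $g$ be the unit vector in $\ell_2(\mathbb Z_q)$
proportional to $\max\{W-|i|,0\}$.  Its squared distance from its shift by
one is $6W/(2W^3+W)\le3/W^2$.  Define the distributions
$\mu_z(y):=\prod_jg(y_j-z_j)^2$.  Squared Hellinger distance is
subadditive over products.  With Cauchy--Schwarz, this gives
\begin{equation*}
\|\mu_z-\mu_{z+v}\|_1\le2\bigl\|\sqrt{\mu_z}-\sqrt{\mu_{z+v}}\bigr\|_2
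\le\frac{2\sqrt{3\kappa}}{W}\le\frac3M.
\end{equation*}
Sample $\Psi(z)\sim\mu_z$ by Lemma~\ref{lem:sampling}, and fix an outcome
that is no worse than the mean.
\end{IEEEproof}

\begin{lemma}[Completeness]
\label{lem:completeness}
If $\Gamma$ has a cut of weight at most $\beta$ with at least $N/4$
vertices on each side, then $\OPT_{D+1}\le128D$.
\end{lemma}

\begin{IEEEproof}
The cut turns $\omega_J$ into a cyclic binary word.  If this word is
aperiodic, let $z_J$ be the position at which its lexicographically least
rotation starts.  Otherwise put $z_J:=0$.  In the aperiodic case $z_J$ is
uniform, and rotating by $v_J$ adds $v_J$ to it.  Since $q$ is a power of
two, a periodic word has period $q/2$.  A gadget thus contains a periodic
word with probability at most $\kappa(5/8)^{q/2}\le1/M$.

For each gadget put
\begin{equation}
\widehat\theta_I:=\theta_I-z_I+\Psi(z_I).
\end{equation}
Then $\widehat\theta_J$ depends only on $\theta_J$ and $\omega$.  Its sign
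differs from that of $\theta_J$ with probability at most $2/M$.

Associate with $x_t(\theta,\omega)$ a walk of locations at the times
$0,\ldots,t$.  It uses the sign of $\widehat\theta_J$ on stages that have
ended by time $t$, and the sign of $\theta_J$ on unfinished stages.  The
walk has unit steps in $\ell_\infty$ and ends at the true location of the
point.  Form the prefix tree of all these walks, with unit edges.  Attach
each point to the end of its walk by an edge of length $\varepsilon$.
This tree dominates the metric, and the attaching edges contribute $2$ to
the cost.  We bound the remaining contributions.

The two walks of a time edge at $t$ differ only in the last step and on
stages $J$ that end at $t$ and whose sign is changed by rounding.  Each
such stage adds at most $2|J|$.  Time edges therefore cost at most
$D+2MD\cdot2/M=5D$.

A shift edge preserves $\widehat\theta_I$ when the words are aperiodic and
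$\Psi(z_I+v)=\Psi(z_I)$.  So its walks differ with probability at most
$4/M$, and then their distance is at most $2|I|$.  Shift edges cost at
most $8D$.

The walks of a mixing edge differ only if $ab$ crosses the cut.  Such
edges have weight at most $1/M$ in each gadget $I$, and distance at most
$2|I|$.  They cost at most $2D$.

The total is at most $16D$.  Every node is within $D+1$ edges of the
root, and this persists in a connected minor.  Apply
Lemma~\ref{lem:steiner}.
\end{IEEEproof}

\subsection{A cheap tree gives a sparse cut}

\begin{lemma}[Soundness]
\label{lem:soundness}
Put $\varphi:=4M\kappa^5q\beta=256M^{69}\beta$.  From a spanning tree $T$
with $\cost(T)<MD/4096$, one can compute in polynomial time a set
$U\subseteq V(\Gamma)$ with $0<|U|\le N/2$ whose cut has weight
$c(\partial U)\le\varphi|U|/N$.
\end{lemma}

\begin{IEEEproof}
Root $T$.  Let $J$ be a stage of order $m$ with midpoint $t_J$.  Count a
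tree edge if one end has time less than $t_J$, while the other has time
at least $t_J$ and $y_m>0$.  Let $\chi_J(x)$ be the parity of the number
of counted edges on the root path of $x$.  Two facts are used.
\begin{itemize}
\item[(i)] If $x,x'$ have times at least $t_J+\Delta$, where $\Delta\ge0$,
and $\chi_J(x)\ne\chi_J(x')$, then $T(x,x')>\Delta$.
\item[(ii)] Fix $(\theta,\omega)$, and suppose that all its time edges in
$J$ have $T(e)<|J|/4$.  Then $\chi_J$ differs at the two ends of $J$ if
and only if $\theta_J$ has sign $+1$.
\end{itemize}
Fact (i) holds because the tree path must visit a time before $t_J$.  For
(ii), suppose that the tree path of the time edge at $t$ crosses $t_J$.
Then $|t-t_J|<|J|/4$, so $|y_m(x_t)|>|J|/4$.  Hence $y_m$ has the sign of
$\theta_J$ on the whole tree path.  Either all crossings are counted or
none is, and the total number of crossings is odd.

\emph{Candidate cuts.}
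Take a gadget $I$, a stage $J\subseteq I$, and a stage end $t$ of $I$ that
is not before the end of $J$.  Fix all data of $x_t$ except one letter of
$\omega_I$.  Then $\chi_J(x_t)$ is the indicator of a set
$U\subseteq V(\Gamma)$.  The algorithm examines all these sets and their
complements.  If it fails, every candidate satisfies
\begin{equation}
c(\partial U)\ge\varphi\min\{|U|,N-|U|\}/N.
\label{eq:expansion}
\end{equation}
We show that \eqref{eq:expansion} forces $\cost(T)\ge MD/4096$.

\emph{Removing the words.}
Fix a gadget $I$.  Let $C_I^{\mathrm{mix}}$ and $C_I^{\mathrm{sh}}$ be the
costs of its mixing and shift edges.  For $J,t$ as above, let
$\bar\chi_J(t)$ be the majority value of $\chi_J(x_t)$ over $\omega_I$,
with all other data fixed.  Call $(\theta,\omega)$ \emph{atypical} if
$\chi_J(x_t)\ne\bar\chi_J(t)$ for some such $J,t$.  Let $\xi$ be the
probability of this event.

A Boolean function differs from its majority value with probability at
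most twice its variance.  By the Efron--Stein
inequality~\cite{EfronStein1981}, the variance is at most the sum of the
expected variances in single letters.  By \eqref{eq:expansion}, the
variance in one letter is at most $c(\partial U)/\varphi$.  By (i), a
mixing edge on which $\chi_J$ changes has tree distance at least
$|I|/(2\kappa)$.  Summing over $t$, the letters, and the $\kappa$ choices
of $J$ gives
\begin{equation}
\xi\le\kappa\cdot\frac2\varphi\cdot\beta M\kappa^2q\cdot
\frac{2\kappa C_I^{\mathrm{mix}}}{|I|}
=\frac{C_I^{\mathrm{mix}}}{\kappa|I|}.
\label{eq:atypical}
\end{equation}

\emph{Sensitivity of a window.}
For $0\le i\le p$, divide the first half of $I$ into \emph{$i$-windows} of
$64^i$ stages.  For a window $X$, let $X^+$ be $X$ together with the next
interval of the same length, and let $t(X)$ be the end of $X^+$.  Put
\begin{equation*}
\Phi_X:=\bigl(\bar\chi_J(t(X))\bigr)_{J\subseteq X}.
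\end{equation*}
The \emph{past} of $X$ consists of the parameters of the stages of $I$
before $X$, together with all parameters and words of other gadgets.  The
tuple $\Phi_X$ is a function of the past and of $\theta_{X^+}$.

Put $\tau_i:=16^{p-i}$.  Given the past, let $u_X$ be the probability that
$\Phi_X$ changes when $\tau_iv$ is added to $\theta_{X^+}$, for a uniform
sign vector $v$.  Let $a_i$ be the mean of $\min\{u_X,1/4\}$ over pasts
and $i$-windows.  Let $\delta_i$ be the probability, for a uniform
$i$-window $X$, that some time edge of $(\theta,\omega)$ in $X^+$ has
$T(e)\ge|X|/64$.  Call $(\theta,\omega)$ \emph{bad for $X$} if it has such
an edge or is atypical.

For $i=0$, the window is a stage $J$, and $\tau_0=q/2$ reverses its sign.
Compare the original and shifted parameters, using the same words.  They
give the same point at the start of $J$.  If neither is bad, (ii) and (i)
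show that $\Phi_X$ changes.  Since $\min\{u,1/4\}\ge u/4$,
\begin{equation}
a_0\ge1/4-\delta_0-\xi.
\label{eq:base}
\end{equation}

We next prove that
\begin{equation}
a_{i+1}\ge a_i-2\delta_{i+1}-2\xi.
\label{eq:step}
\end{equation}
Let $X$ be an $(i+1)$-window, consisting of $X_1,\ldots,X_{64}$, and fix
its past.  Put $\tau:=\tau_{i+1}$ and $\theta':=\theta+\tau v$ on $X^+$.
Restrict $j$ to one parity class, so that the $32$ intervals $X_j^+$ do
not overlap.  Reveal $\theta$ and $v$ in time order.

Condition on everything before $X_j$.  Under $\theta$ and $\theta'$, the
tuple $\Phi_{X_j}$ becomes two functions $g$ and $g'$ of the parameters
$\vartheta$ on $X_j^+$.  Put
$\gamma:=\Pr[g(\vartheta)\ne g'(\vartheta+\tau v)]$.  By translation
invariance and the symmetry of $v$, each of $g(\vartheta\pm\tau v)$
differs from $g'(\vartheta)$ with probability $\gamma$.  So a step
$2\tau v$ changes $g$ with probability at most $2\gamma$.  Eight such
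steps make the step $\tau_iv$, and hence $u_{X_j}\le16\gamma$.

Using independent coins, choose a subevent $A_j$ of
$\{\Phi_{X_j}(\theta)\ne\Phi_{X_j}(\theta')\}$ with conditional
probability exactly $\min\{u_{X_j},1/4\}/16\le1/64$.  Given $A_j$, some
later event of the class occurs with probability at most $1/2$.  Therefore
\begin{equation*}
\Pr\Bigl[\bigcup_jA_j\Bigr]\ge\frac12\sum_j\Pr[A_j]
=\frac1{32}\sum_j\Ex\min\{u_{X_j},1/4\}.
\end{equation*}
The right side is at most $1/4$.  If neither $(\theta,\omega)$ nor
$(\theta',\omega)$ is bad for $X$, then (i) shows that $\Phi_X$ restricts
to $\Phi_{X_j}$ for both.  In that case $A_j$ implies that $\Phi_X$
changes.  So $\min\{u_X,1/4\}$ is at least the right side minus the
conditional probability that one of the two is bad.  Averaging over the
parity class, the past, and $X$ proves \eqref{eq:step}.

For $i=p$ we have $X^+=I$ and $\tau_p=1$.  Suppose that $\Phi_X$ differs
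at the ends of a shift edge and that neither end is atypical.  By (i), its
tree distance exceeds $|I|/2$.  Each end is uniformly distributed, so
\begin{equation}
a_p\le2C_I^{\mathrm{sh}}/|I|+2\xi.
\label{eq:top}
\end{equation}

\emph{Summation.}
Combining \eqref{eq:atypical}--\eqref{eq:top} with $2p+3\le\kappa$ gives
\begin{equation}
\frac{|I|}4\le2|I|\sum_{i=0}^p\delta_i
+2C_I^{\mathrm{sh}}+C_I^{\mathrm{mix}}.
\label{eq:gadget}
\end{equation}
Let $\ell$ be the length of an $i$-window.  There are $|I|/(2\ell)$ such
windows, and a time edge lies in at most two of the intervals $X^+$.  So
$|I|\delta_i$ is at most $4\ell$ times the weight of the time edges in
$I$ with $T(e)\ge\ell/64$.  Over all orders and all $i$, the lengths
$\ell$ are distinct powers of two.  Those with $\ell\le64T(e)$ sum to at
most $128T(e)$.  Summing \eqref{eq:gadget} over the gadgets yields
$MD/4\le1024\cost(T)$.
\end{IEEEproof}

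\subsection{Consequences for Dasgupta's objective}

Dasgupta's cost of a hierarchy on $\Gamma$ is $\sum_ec(e)|C(e)|$, where
$C(e)$ is the smallest cluster containing both ends of $e$.

\begin{theorem}[Conditional optimality]
\label{thm:lower}
There is an absolute constant $c_0>0$ with the following properties.
\begin{enumerate}
\item Suppose that a randomized quasi-polynomial-time algorithm finds
spanning trees of expected cost at most
$c_0(\log\log n/\log\log\log n)\OPT$ for all large $n$.  Then Dasgupta's
objective on $N$-vertex graphs has a $(\log\log N)^{O(1)}$-approximation
in randomized quasi-polynomial time.

\item Let $k$ be a sufficiently large constant.  Suppose that a randomized
polynomial-time algorithm finds spanning trees of expected cost at most
$c_0(\log k/\log\log k)\OPT_k$.  Then Dasgupta's objective has a
$(\log k)^{O(1)}$-approximation in randomized polynomial time.  Under the
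Small-Set Expansion Hypothesis this implies
$\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Graphs of bounded size are handled by exhaustive search.  In 1), take the
largest $M$ with $D\le\log_2N$.  Then $n\le2^{O(\log^3N)}$ and
$M=\Theta(\log\log n/\log\log\log n)$.  In 2), take the largest $M$ with
$D+1\le k$.  Then $n$ is polynomial in $N$ and
$M=\Theta(\log k/\log\log k)$.

Suppose that $\Gamma$ has a cut of weight at most $\beta$ with both sides
of size at least $N/4$.  For small $c_0$, Lemma~\ref{lem:completeness} and
repetition give a tree of cost below $MD/4096$ with high probability.
Lemma~\ref{lem:soundness} then gives a set $U$ with $0<|U|\le N/2$ and
\begin{equation}
c(\partial U)\le\alpha\beta|U|/N,\qquad\alpha=O(M^{69}).
\label{eq:sparse}
\end{equation}
We need not know $\beta$, since we can try the powers of two and keep the
sparsest cut.  If $\Gamma$ is disconnected, a smallest component suffices.

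The remaining steps are standard; compare~\cite{CC2017}.  Let $\beta^*$ be
the least weight of a cut with both sides of size at least $N/3$.  Apply
\eqref{eq:sparse} repeatedly to the remaining graph and remove the set
found, until at least $N/12$ vertices have been removed.  Before each
step, both sides of the optimal cut still have at least $N/4$ vertices.
The removed set has size between $N/12$ and $7N/12$, and its cut has
weight at most $\alpha\beta^*$.

Build a hierarchy by applying this procedure recursively.  Let $C^*(e)$
refer to an optimal hierarchy.  Consider a cluster $A$ of ours with
$|A|\ge2$.  Deleting the edges with $|C^*(e)|>|A|/3$ from $\Gamma[A]$
leaves components of size at most $\max\{1,|A|/3\}$.  These can be grouped
into two sides of size at least $|A|/3$.  The split of $A$ therefore costs
at most $\alpha|A|$ times the weight of the deleted edges.  An edge $e$ is
charged only by clusters that contain it and have size below
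$3|C^*(e)|$.  Their sizes decrease by a factor of at least $12/11$ at each
step, so the total charge is at most $36\alpha\,c(e)|C^*(e)|$.

The ratio is thus $O(M^{69})$, which proves both implications.  The last
assertion follows from the hardness result of~\cite{CC2017} stated in
Section~\ref{sec:related}.
\end{IEEEproof}

\section{Discussion and Limitations}
\label{sec:discussion}

Both lower bounds are conditional.  The bound in terms of $k$ rests on a
standard hypothesis.  The bound in terms of $n$ needs the assumption that
Dasgupta's objective has no $(\log\log N)^{O(1)}$-approximation in
randomized quasi-polynomial time.  We do not derive this from Small-Set
Expansion.  Refuting it would improve the known ratio exponentially.  The
proof of Theorem~\ref{thm:lower} shows that it suffices to make the same
assumption for pseudo-approximations of balanced cuts.  For the closely
related uniform sparsest cut problem, the relaxation of~\cite{ARV2009} has
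integrality gap $2^{\Omega(\sqrt{\log\log N})}$~\cite{KaneMeka2013}, which
exceeds every power of $\log\log N$.

The hard instances use nonuniform weights and a metric that is not the
support metric of the weights.  They do not rule out better ratios for
unit-length support metrics, as studied in~\cite{Sun2026}, or for other
restricted inputs.  We also prove no lower bound for the problem in
Corollary~\ref{cor:embedding}.  Neither the constants nor the polynomial
running time of the algorithm have been optimized.

\section{Conclusion}
\label{sec:conclusion}

The minimum weighted average stretch into dominating trees, and the
optimal expected distortion of a probabilistic tree embedding, can be
approximated within $O(\log\log n/\log\log\log n)$ in randomized
polynomial time.  The algorithm recovers long paths from maximum flows and
recovers branching one block of scales at a time.  For weighted average
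stretch this order is optimal, unless Dasgupta's objective has a
$(\log\log N)^{O(1)}$-approximation in randomized quasi-polynomial time.

\end{document}
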